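\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{approximation}{Approximation}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fe}{\overline{F}{}^{e}_h}
\newcommand{\Leb}{\operatorname{Leb}}

\title{Corrected phase-type approximations of heavy-tailed queues\\ in an arbitrary ergodic environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corrected phase-type approximations estimate the workload of a single server queue in which a fraction $\epsilon$ of the phase-type service times is replaced by heavy-tailed ones. They were derived for Markovian arrivals. We show that the underlying first order expansion in $\epsilon$ holds for every stationary ergodic arrival process. We assume that the service times are i.i.d.\ with finite mean and independent of the arrivals, and that the phase-type queue is stable. We give a non-asymptotic bound for the remainder, linear in the workload level, whose constant depends only on the phase-type distribution. At each level, the remainder is $O(\epsilon^2)$ if a burstiness variable of the arrivals has a finite moment of order $1/2$. For the joint law of workload and environment, examples show that no lower moment suffices and that ergodicity alone gives no rate. For Markovian arrivals, we obtain a matrix formula for the correction term with no assumption on characteristic roots.
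\end{abstract}

\section{Introduction}

The workload distribution of a queue is hard to evaluate when arrivals are correlated and service times are heavy-tailed. Fitting a phase-type distribution to the service times \cite{FW} simplifies the model, but the heavy tail is lost. Vatamidou, Adan, Vlasiou and Zwart \cite{V13,V14} proposed to keep it as a perturbation. They take the service time distribution to be $(1-\epsilon)F_p+\epsilon F_h$, with $F_p$ of phase type and $F_h$ heavy-tailed, and retain two terms of the expansion in $\epsilon$. The outcome is called a \emph{corrected phase-type approximation}.

For Poisson arrivals, the whole series follows from the Pollaczek--Khinchine formula \cite{V13}. It has since been used for simulation \cite{ABV}, and the method has been applied to risk processes with two-sided jumps \cite{PV}. For a Markovian Arrival Process (MAP), the main result of \cite[Theorem~3.7 and Proposition~3.8]{V14} states that the tail probability $\psi_\epsilon(t)$ of the workload, taken jointly with the phase, satisfies
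\begin{equation}\label{e.old}
\psi_\epsilon(t)=\psi_0(t)+\epsilon\Theta(t)+o(\epsilon)
\end{equation}
for each $t$. The correction term $\Theta$ is explicit, and each of its summands contains at most one heavy-tailed variable. The proof perturbs the roots of a determinant in the right half-plane, which are assumed to be simple. It therefore needs a finite Markovian environment. Periodic arrivals, general renewal arrivals and long-range dependent traffic lie outside its scope.

In this paper, we prove \eqref{e.old} for every stationary ergodic arrival process that is independent of the service times and makes the phase-type queue stable. No mixing or regeneration is assumed, and $F_h$ needs only a finite mean $\mu_h$. More precisely, if $\eta=\epsilon(1+\mu_h)\le 1/2$, then
\[
|\psi_\epsilon(t)-\psi_0(t)-\epsilon\Theta(t)|\le K\lambda(1+t)\,\eta\,\E^0\min\Big\{1,\frac{\eta}{\Delta}\sqrt{1+\Delta Q}\Big\}.
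\]
Here $\lambda$ is the arrival rate, $\Delta$ is a stability margin, $Q$ is a finite random variable that measures the burstiness around a typical customer, and $K$ depends only on $F_p$. The remainder is thus always $o(\epsilon)$, and it is $O(\epsilon^2)$ when $\sqrt Q$ has a finite mean. The square root cannot be replaced by a smaller power.

We now outline the argument. Extra work affects the time spent above level $t$ only through the downcrossings of $t$ that occur before the queue empties. Our key estimate is that the expected number of these downcrossings is at most $K(1+t)$, for \emph{every} deterministic sequence of arrival epochs. The randomness of the phase-type service times is enough for this. We then replace the service times one at a time and use the same randomness to smooth the interaction between two replacements. The smoothing produces the square root.

The closest work on general arrivals belongs to sensitivity analysis. The stationary workload is continuous in the input under weak conditions \cite{Bor}. Konstantopoulos and Zazanis \cite{KZ} and Br\'emaud and Lasgouttes \cite{BL} obtain derivatives with respect to a smooth service parameter, under additional integrability conditions. The idea of writing such a derivative through level crossings appears in \cite{BL}. Replacing one customer at a time is Lindeberg's device, and it also underlies the expansions in \cite{BB,Bla}. To our knowledge, the crossing bound for arbitrary arrival epochs is new. It is what allows us to work without moment conditions on the busy period.

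Section~\ref{s.model} describes the model and constructs the correction term. Section~\ref{s.main} contains the crossing bound, the formula for MAPs and the main theorem. It also shows that the relative error vanishes uniformly in $t$, under a large deviations condition on the arrivals and a subexponential condition on $F_h$. Section~\ref{s.sharp} tests the sharpness of the main bound, and Section~\ref{s.concl} concludes. Appendix~\ref{a.walk} contains the results on random walks, and Appendix~\ref{a.proofs} contains the proofs. Poisson arrivals serve as a running example.

\section{Presentation of the model}\label{s.model}

A single server works at unit speed and serves customers in order of arrival. The arrival epochs are $\dots\le T_0\le T_1\le\cdots$, so batches are allowed. An environment $\{J_s\}_{s\in\mathbb R}$ is a measurable process with values in an arbitrary measurable space. We call the pair $(T,J)$ the \emph{input}. We assume that it is stationary and ergodic, with arrival rate $\lambda\in(0,\infty)$.

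The service times $S_n$ are i.i.d., independent of the input, and have distribution
\[
G_\epsilon=(1-\epsilon)F_p+\epsilon F_h .
\]
Here $F_p$ is a phase-type distribution on $(0,\infty)$ with mean $\mu_p$, and $F_h$ is any distribution on $[0,\infty)$ with mean $\mu_h\in(0,\infty)$. We write $B\sim F_p$ and $C\sim F_h$. The corresponding stationary-excess variables are $B^e$ and $C^e$, and $\Fe(t)=\P(C^e>t)$. These generic variables are independent of everything else. The queue with $\epsilon=0$ is the \emph{base model}. Throughout, we assume
\begin{equation}\label{e.standing}
\rho:=\lambda\mu_p<1,\qquad \eta:=\epsilon(1+\mu_h)\le\tfrac12 .
\end{equation}

Let $V_\epsilon(s)$ be the stationary workload of Loynes \cite{Loy}, that is, the increasing limit of the workloads at time $s$ of queues started empty further and further in the past. We allow it to be infinite if the mixture model is unstable. For a level $t\ge0$ and a measurable set $\A$ of states, our object of study is
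\[
\psi_\epsilon(t)=\P\big(V_\epsilon(0)>t,\ J_0\in\A\big).
\]
The letter $K$ denotes finite constants that depend only on $F_p$. Its value may change from line to line.

\begin{remark}\label{r.map}
Let $J$ be the phase process of a MAP, with total transition rate $\lambda_i$ in phase $i$, and let $\A=\{i\}$. The quantity studied in \cite{V14} is observed just before a transition. By the conditional PASTA property, it equals $\psi_\epsilon(t)\lambda_i/\sum_j\lambda_j\P(J_0=j)$. The factor does not depend on $\epsilon$, so our results apply to that quantity too.
\end{remark}

\subsection{Preliminaries}

Let $\P^0$ be the Palm law, under which a typical customer has label $0$ and $T_0=0$; see \cite{BFL}, where batches are also treated. Under $\P^0$, the interarrival times are stationary and $T_n/n\to1/\lambda$ a.s.\ as $n\to\pm\infty$. If $\mathcal I_k$ is the input as seen from customer $k$, Campbell's formula states that for measurable $f\ge0$,
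\begin{equation}\label{e.campbell}
\E\sum_{k:\,0<T_k\le r}f(T_k,\mathcal I_k)=\lambda\int_0^r\E^0f(s,\mathcal I_0)\,ds .
\end{equation}

Fix any $a\in(\mu_p,1/\lambda)$ and set $\Delta=a-\mu_p$. Under $\P^0$, we define the \emph{burstiness} by
\[
Q=Q_-+Q_+,\qquad Q_-=\sup_{n\ge0}(an+T_{-n}),\qquad Q_+=\sup_{n\ge0}(an-T_n).
\]
It depends only on the arrivals and on $a$, and it is a.s.\ finite. The variable $Q_-$ is the waiting time of customer $0$ when all service times equal $a$, and $Q_+$ is its analogue in reversed time. By a union bound,
\begin{equation}\label{e.Qtail}
\P^0(Q>2x)\le 2\sum_{n>x/a}\P^0(T_n<an).
\end{equation}
Hence $Q$ has an exponential moment under the following condition, which holds for irreducible MAPs and for renewal processes by Chernoff's bound.
\begin{itemize}
\item[(E)] For every $a<1/\lambda$, the probability $\P^0(T_n<an)$ decays exponentially in $n$.
\end{itemize}
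The main theorem does not assume (E).

\paragraph{Running example.}
Let the arrivals be Poisson, with a trivial environment, and take $\Delta=(1-\rho)/(2\lambda)$. Then $Q_-$ and $Q_+$ are distributed as M/D/1 waiting times, and $\E^0Q=a^2/\Delta$.\hfill$\blacksquare$

\subsection{Construction of the correction term}

Let customer $0$ arrive at time $0$. For $s\ge0$, set
\[
Y(s)=\sum_{n\ge1:\,T_n\le s}S_n-s,\qquad \underline Y(s)=\min\Big\{0,\inf_{0\le u\le s}Y(u)\Big\}.
\]
If the workload is $z\ge0$ just after customer $0$ has joined, then at time $s$ it equals
\begin{equation}\label{e.refl}
V^z(s)=\max\{z+Y(s),\ Y(s)-\underline Y(s)\}.
\end{equation}
We count the downcrossings of level $t$ that occur in $\A$ before the server becomes idle:
\[
D(z)=\#\{s\ge0:\ J_s\in\A,\ z+Y(s)=t,\ z+\underline Y(s)\ge0\}.
\]
We write $D^r(z)$ for the same count restricted to $s\le r$.

\begin{lemma}\label{l.cross}
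For $v,x\ge0$ and $0\le r\le\infty$,
\[
\Leb\{0\le s\le r:\ J_s\in\A,\ V^v(s)\le t<V^{v+x}(s)\}=\int_v^{v+x}D^r(z)\,dz .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{a.proofs}.\end{proof}

Let $W$ be the stationary waiting time of customer $0$ in the base model. Lemma~\ref{l.cross} gives the effect of changing that customer's service time from $B$ to $C$. Such changes occur at rate $\epsilon\lambda$, which leads us to define
\begin{equation}\label{e.theta}
\Theta(t)=\lambda\Big(\mu_h\,\E^0D(W+C^e)-\mu_p\,\E^0D(W+B^e)\Big).
\end{equation}
Both $W$ and $D$ in \eqref{e.theta} refer to the base model. Thus, as in \cite{V14}, the heavy-tailed distribution enters through a single copy of $C^e$.

\section{Corrected replace approximation}\label{s.main}

We first show that \eqref{e.theta} is finite and evaluate it for MAPs. Next, we estimate how the crossing counts change with $\epsilon$. These two steps give the expansion, from which we define the approximation.

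\subsection{Replace base model}

Under ergodicity alone, the remaining busy period of a typical customer can have infinite mean, even in the base model. The number of crossings within it is nevertheless well behaved.

\begin{theorem}\label{t.cross}
Let $0\le T_1\le T_2\le\cdots\to\infty$ be deterministic, and let $S_1,S_2,\dots$ have distribution $G_\epsilon$, with $0\le\eta\le1/2$. Then, for every environment path and all $z,t\ge0$,
\[
\E D(z)\le K(1+t).
\]
In particular, $|\Theta(t)|\le K\lambda(1+\mu_h)(1+t)$ for every stationary ergodic input with $\rho<1$.
\end{theorem}
\begin{proof}See Appendix~\ref{a.proofs}.\end{proof}

Some randomness in the service times is necessary. With unit service times, arrivals at $1,\dots,n$, $t\ge1$ and $z=t+1/2$, there are more than $n$ crossings.

Consider now an irreducible MAP whose matrices $\mathbf D^{(1)}$ and $\mathbf D^{(2)}$ govern the transitions without and with an arrival. Let $F_p$ have representation $(\boldsymbol\alpha,\mathbf S)$ and exit vector $\mathbf s$. Set
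\[
\mathbf A_{--}=\mathbf D^{(1)},\quad \mathbf A_{-+}=\mathbf D^{(2)}\otimes\boldsymbol\alpha,\quad \mathbf A_{++}=\mathbf I\otimes\mathbf S,\quad \mathbf A_{+-}=\mathbf I\otimes\mathbf s .
\]
Let $\boldsymbol\Psi$ and $\widehat{\boldsymbol\Psi}$ be the minimal non-negative solutions of
\begin{align*}
\mathbf A_{+-}+\mathbf A_{++}\boldsymbol\Psi+\boldsymbol\Psi\mathbf A_{--}+\boldsymbol\Psi\mathbf A_{-+}\boldsymbol\Psi&=\mathbf 0,\\
\mathbf A_{-+}+\mathbf A_{--}\widehat{\boldsymbol\Psi}+\widehat{\boldsymbol\Psi}\mathbf A_{++}+\widehat{\boldsymbol\Psi}\mathbf A_{+-}\widehat{\boldsymbol\Psi}&=\mathbf 0 .
\end{align*}
Put $\mathbf U=\mathbf A_{--}+\mathbf A_{-+}\boldsymbol\Psi$, $\widehat{\mathbf U}=\mathbf A_{++}+\mathbf A_{+-}\widehat{\boldsymbol\Psi}$, and
\[
\boldsymbol\Gamma(y)=\begin{cases}
e^{\mathbf U|y|}\,(\mathbf I-\widehat{\boldsymbol\Psi}\boldsymbol\Psi)^{-1},&y<0,\\
\widehat{\boldsymbol\Psi}e^{\widehat{\mathbf U}y}\boldsymbol\Psi\,(\mathbf I-\widehat{\boldsymbol\Psi}\boldsymbol\Psi)^{-1},&y\ge0 .
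\end{cases}
\]

\begin{proposition}\label{p.map}
For this MAP, let $\mathbf v(dx)$ be the row vector with entries $\P(V_0(0)\in dx,J_0=i)$, and set $\mathbf H(z)=\boldsymbol\Gamma(t-z)-e^{\mathbf Uz}\boldsymbol\Gamma(t)$. For $\A=\{j\}$, the correction term $\Theta(t)$ is the $j$th entry of
\[
\int_{[0,\infty)}\mathbf v(dx)\,\mathbf D^{(2)}\Big(\mu_h\E\mathbf H(x+C^e)-\mu_p\E\mathbf H(x+B^e)\Big).
\]
\end{proposition}
\begin{proof}See Appendix~\ref{a.proofs}.\end{proof}

The measure $\mathbf v$ and all the matrices belong to the MAP/PH/1 queue. Multiple or complex roots need no separate treatment.

\paragraph{Running example (continued).}
Let $V,V'$ be independent copies of $V_0(0)$. Here $\mathbf U=0$ and $\boldsymbol\Gamma(y)=\P(V>y)/(1-\rho)$. We recover the correction term of \cite{V13}:
\[
\Theta(t)=\frac{\lambda}{1-\rho}\Big(\mu_h\P(V+V'+C^e>t)-\mu_p\P(V+V'+B^e>t)-(\mu_h-\mu_p)\P(V>t)\Big).\quad\blacksquare
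\]

\subsection{Perturbation of the crossing counts}

Formula \eqref{e.theta} ignores the heavy-tailed customers who arrive after customer $0$. The next lemma bounds their effect.

\begin{lemma}\label{l.pert}
Fix a realization of the input with $T_0=0$ and $Q_+<\infty$, and a horizon $r<\infty$. Let $d_\epsilon(z)=\E D^r(z)$, where $S_1,S_2,\dots$ have distribution $G_\epsilon$. Then, for all $v,x\ge0$,
\[
\Big|\int_v^{v+x}\big(d_\epsilon(z)-d_0(z)\big)\,dz\Big|\le K(1+t)\,x\min\{1,\eta\Lambda(v)\},
\qquad \Lambda(v)=\frac{\sqrt{1+\Delta(v+Q_+)}}{\Delta}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{a.proofs}.\end{proof}

The bound is linear in $x$. For this reason, a finite mean of $F_h$ will suffice.

\subsection{Workload distribution of the perturbed model}

Define the remainder $R_\epsilon(t)=\psi_\epsilon(t)-\psi_0(t)-\epsilon\Theta(t)$. Our main result is the following.

\begin{theorem}\label{t.main}
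There is a constant $K$, depending only on $F_p$, with the following property. For every stationary ergodic input, every $F_h$ and every $\epsilon$ that satisfy \eqref{e.standing}, and for all $a\in(\mu_p,1/\lambda)$, $\A$ and $t\ge0$,
\begin{equation}\label{e.main}
|R_\epsilon(t)|\le K\lambda(1+t)\,\eta\;\E^0\min\Big\{1,\frac{\eta}{\Delta}\sqrt{1+\Delta Q}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{a.proofs}.\end{proof}

\begin{corollary}\label{c.rates}
Fix $F_p$ and a stationary ergodic input with $\rho<1$. As $\eta\to0$, uniformly in $t$, $\A$ and $F_h$,
\[
\frac{|R_\epsilon(t)|}{1+t}=\begin{cases}
o(\eta)&\text{in all cases},\\
O(\eta^{1+2\beta})&\text{if }\P^0(Q>x)=O(x^{-\beta})\text{ with }0<\beta<1/2,\\
O(\eta^2)&\text{if }\E^0\sqrt Q<\infty .
\end{cases}
\]
\end{corollary}
\begin{proof}See Appendix~\ref{a.proofs}.\end{proof}

The first line is \eqref{e.old} for an arbitrary ergodic input. By Remark~\ref{r.map}, the third line strengthens \cite[Proposition~3.8]{V14} for every irreducible MAP. The uniformity in $F_h$ allows the heavy-tailed component to vary with $\epsilon$, as long as $\epsilon(1+\mu_h)\to0$.

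\subsection{The approximation and its relative error}

\begin{approximation}
For a stationary ergodic input with $\rho<1$, the corrected replace approximation of $\psi_\epsilon(t)$ is $\widehat\psi_\epsilon(t)=\psi_0(t)+\epsilon\Theta(t)$, with $\Theta$ given by \eqref{e.theta}.
\end{approximation}

The bound \eqref{e.main} grows with $t$, so it says little about the far tail. Under (E), that region can be treated with standard single big jump estimates of the kind used in \cite{ASS}. The two ranges overlap, and we obtain the following.

\begin{proposition}\label{p.rel}
Fix $F_p$, $F_h$, $\A$ and an input with $\rho<1$ that satisfies \textup{(E)}. Suppose that $C^e$ is subexponential and that $\pi:=\P(J_0\in\A)>0$. Then
\[
\Theta(t)\sim\frac{\pi\lambda\mu_h}{1-\rho}\,\Fe(t)\quad(t\to\infty),
\qquad\text{and}\qquad
\lim_{\epsilon\to0}\ \sup_{t\ge0}\Big|\frac{\widehat\psi_\epsilon(t)}{\psi_\epsilon(t)}-1\Big|=0 .
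\]
\end{proposition}
\begin{proof}See Appendix~\ref{a.proofs}.\end{proof}

\section{Two test cases}\label{s.sharp}

We now compare \eqref{e.main} with the true error. In this section, $F_p$ and $F_h$ are fixed and $m:=\mu_h-\mu_p\ne0$. The identity $R_{2\epsilon}-2R_\epsilon=\psi_{2\epsilon}-2\psi_\epsilon+\psi_0$ lets us bound the remainder from below without computing $\Theta$. The first test concerns the level and the load.

\paragraph{Running example (continued).}
By Jensen's inequality, \eqref{e.main} gives $|R_\epsilon(t)|\le K(1+t)\eta^2/(1-\rho)$. Let $\lambda\uparrow1/\mu_p$, and take $t=1/(1-\rho)$ and $\epsilon=\theta(1-\rho)$, with $\theta\ge0$ small and fixed. The upper bound then stays bounded. The Pollaczek--Khinchine transform shows that $(1-\rho)V_\epsilon(0)$ has an exponential limit, and that
\[
\psi_\epsilon(t)\to\exp\big\{-(1-\theta m/\mu_p)/\E B^e\big\}.
\]
The limit is strictly convex in $\theta$, so $R_{2\epsilon}(t)-2R_\epsilon(t)$ does not tend to zero when $\theta>0$. Hence neither $1+t$ nor $1/(1-\rho)$ can be replaced by a factor of smaller order.\hfill$\blacksquare$

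\medskip
The second test concerns burstiness. Fix $b>a>\mu_p$ and a random variable $L$ with values in $\{1,2,\dots\}$ and finite mean. Time is divided into i.i.d.\ cycles. A cycle of size $L$ opens with a batch of $L$ customers and lasts $bL$ time units. The environment records the size and the age of the current cycle. We call the stationary version a \emph{burst input}. It is ergodic, with $\lambda=1/b$.

\begin{theorem}\label{t.sharp}
Let $\mu_h\ne\mu_p$ and fix $t\ge0$.
\begin{enumerate}
\item For every $\beta\in(0,1/2)$, there is a burst input with $\P^0(Q>x)\asymp x^{-\beta}$ and
\[
\limsup_{\epsilon\to0}\ \epsilon^{-1-2\beta}\sup_{\A}|R_\epsilon(t)|>0 .
\]
For this input, there is a fixed set $\A$ for which $R_\epsilon(t)$ is not $O(\epsilon^2)$.
\item For every positive function $\omega(\epsilon)=o(\epsilon)$, there are a burst input and a fixed set $\A$ for which $R_\epsilon(t)$ is not $O(\omega(\epsilon))$.
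\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{a.proofs}.\end{proof}

Thus the first two rates in Corollary~\ref{c.rates} are optimal, and so is the order $1/2$ of the moment in the third.

\section{Conclusions}\label{s.concl}

The expansion behind the corrected replace approximation holds for all stationary ergodic arrivals with a stable base model, when service times are i.i.d.\ with finite mean and independent of the input. The dependence between arrivals enters the error bound only through the distribution of $Q$. The Markov assumption remains useful for computation, since it turns \eqref{e.theta} into a matrix formula. For other inputs, \eqref{e.theta} is an expectation over the rest of one busy period of the base model, and we do not claim a closed form.

\appendix
\section{Results on random walks}\label{a.walk}

Let $X_n$ be a random walk with $X_0=0$ and steps uniform on $[-1/2,1/2]$. For $n\ge1$, the density of $X_n$ is symmetric, unimodal and bounded by $K/\sqrt n$. In this bound and in the next lemma, $K$ is an absolute constant.

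\begin{lemma}\label{l.green}
Let $b_0,b_1,\dots$ be arbitrary real numbers, $y_n=b_n+X_n$, and $\kappa=\inf\{n\ge0:y_n<0\}$. For every integer $i\ge0$,
\[
\sum_{n\ge0}\P\big(\kappa>n,\ y_n\in[i,i+1)\big)\le K(1+i).
\]
\end{lemma}

\begin{proof}
Let $q\ge1$ be an integer, to be chosen later. The constants $K$ below do not depend on $q$. By the central limit theorem, there are $p_q>0$ and an integer $\ell_q\ge2$ such that $\P(X_{\ell^2}\le-q\ell)\ge p_q$ for all integers $\ell\ge\ell_q$. Let $g(i)$ be the sum in the lemma restricted to $n\le n_*$, and put
\[
\gamma=\sup_{i\ge0}\frac{g(i)}{i+\ell_q}<\infty .
\]
It suffices to bound $\gamma$ independently of $n_*$ and $(b_n)$. Fix $i$, and set $\ell=i+\ell_q$ and $j=\ell^2$.

Split $X_j$ into two independent sums $X'$ and $X''$ of at least $j/3$ steps each. If $y+X_j<i+1$, then one of them is smaller than $(\ell-y)/2$. Hoeffding's lemma gives $\E e^{-2X'/\ell}\le e^{1/2}$, so $\P(X'<(\ell-y)/2)\le Ke^{-y/\ell}$, and likewise for $X''$. Conditioning on one sum and using the density bound for the other, we get
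\begin{equation}\label{e.local}
\P\big(y+X_j\in[i,i+1)\big)\le\frac K\ell\min\{1,e^{-y/\ell}\},\qquad y\in\mathbb R .
\end{equation}

Let $\varphi(u)=e^{-u/\ell}\one\{u\ge q\ell\}$. By symmetry and Chebyshev's inequality, $\P(0\le X_j\le\ell)\ge1/3$. Thus $\E\varphi(y+X_j)\ge e^{-1}e^{-y/\ell}/3$ when $y\ge q\ell$. When $y<q\ell$, we have $\P(y+X_j<0)\ge p_q$. In both cases, \eqref{e.local} yields
\begin{equation}\label{e.kernel}
\P\big(y+X_j\in[i,i+1)\big)\le\frac K\ell\Big(p_q^{-1}\P(y+X_j<0)+\E\varphi(y+X_j)\Big).
\end{equation}

For $n\ge j$, condition on the first $n-j$ steps and apply \eqref{e.kernel} with $y=b_n+X_{n-j}$ on the event $\{\kappa>n-j\}$. Since $y_n<0$ implies $\kappa\le n$, and since $\varphi\le1$,
\[
\P\big(\kappa>n,\ y_n\in[i,i+1)\big)\le\frac K\ell\Big((1+p_q^{-1})\P(n-j<\kappa\le n)+\E[\varphi(y_n);\kappa>n]\Big).
\]
The probabilities $\P(n-j<\kappa\le n)$ sum over $n$ to at most $j$. Moreover,
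\[
\sum_{n\le n_*}\E[\varphi(y_n);\kappa>n]\le\sum_{k\ge q\ell}e^{-k/\ell}g(k)\le\gamma\ell^2\sigma_q,
\qquad \sigma_q:=\sum_{k\ge q}(k+2)e^{-k}.
\]
The indices $n<j$ contribute at most $\sum_{n<j}K/\sqrt{n+1}\le K\ell$ to $g(i)$. Therefore
\[
g(i)/\ell\le K(2+p_q^{-1})+K\sigma_q\gamma .
\]
Choose $q$ with $K\sigma_q\le1/2$. Taking the supremum over $i$ gives $\gamma\le2K(2+p_q^{-1})$.
\end{proof}

We apply this lemma through the usual splitting construction. The density of $F_p$ is continuous and positive on $(0,\infty)$. Hence there is $p>0$, depending only on $F_p$, such that $G_\epsilon$ dominates $p$ times the uniform law on $[1,2]$ for all $\epsilon\le1/2$. We may therefore declare each customer \emph{flexible} with probability $p$, independently. A flexible customer has a service time uniform on $[1,2]$. The other customers draw theirs from the normalized remainder of $G_\epsilon$.

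\begin{lemma}\label{l.smooth}
Let $\Sigma_n$ be a sum of $n\ge0$ independent copies of $B$, and let $f:\mathbb R\to[0,M]$ be measurable. For all $x,x'\in\mathbb R$,
\[
|\E f(\Sigma_n+x)-\E f(\Sigma_n+x')|\le KM\,\frac{1+|x-x'|}{\sqrt{n+1}} .
\]
\end{lemma}

\begin{proof}
Shifting a unimodal density by $u$ moves it in total variation by at most $|u|$ times its maximum. Given that $\nu$ summands are flexible, the difference is therefore at most $KM(1+|x-x'|)/\sqrt{\nu+1}$. This also holds for $\nu=0$. Since $\nu$ is binomial, $\E(\nu+1)^{-1}\le1/(p(n+1))$, and Jensen's inequality completes the proof.
\end{proof}

Finally, for $b>\mu_p$, let $Z_b=\sup_{n\ge0}\sum_{i=1}^n(B_i-b)$, where the $B_i$ are independent copies of $B$. This variable has an exponential moment, and Kingman's inequality \cite{Kin} states that
\begin{equation}\label{e.kingman}
\E Z_b\le\frac{\operatorname{Var}B}{2(b-\mu_p)} .
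\end{equation}

\section{Proofs}\label{a.proofs}

For an initial workload $z\ge0$, define
\[
w_n=z+S_1+\dots+S_{n-1}-T_n\quad(n\ge1),\qquad N(z)=\sup\{n\ge0:\ w_1,\dots,w_n\ge0\}.
\]
Customers $1,\dots,N(z)$ arrive before the server becomes idle, and $w_1,\dots,w_{N(z)}$ are their waiting times. The variable $N(z)$ is non-decreasing in $z$.

\begin{proof}[Proof of Lemma~\ref{l.cross}]
By \eqref{e.refl}, $V^v(s)\le t<V^{v+x}(s)$ holds if and only if $z=t-Y(s)$ lies in $[v,v+x)$ and $z+\underline Y(s)\ge0$. Between consecutive arrivals, $s\mapsto t-Y(s)$ has slope one. Change variables from $s$ to $z$ on each such interval and sum over the intervals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.cross}]
The event $\{n\le N(z),\,w_n\in[i,i+1)\}$ depends only on $S_1,\dots,S_{n-1}$. Hence
\[
\sum_{n\ge1}\P\big(n\le N(z),\,w_n\in[i,i+1)\big)=\frac1p\,\E\sum_{n\text{ flexible}}\one\{n\le N(z),\,w_n\in[i,i+1)\}.
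\]
Condition on the labels $n_0<n_1<\cdots$ of the flexible customers and on the service times of all other customers. Then $y_k=w_{n_k}$ has the form required in Lemma~\ref{l.green}, and $n_k\le N(z)$ implies $\kappa>k$. So the displayed sum is at most $K(1+i)$.

Immediately after a time counted by $D(z)$, the path $z+Y$ is below $t$. By the next counted time, some customer $n\le N(z)$ must have arrived with $w_n<t\le w_n+S_n$. Since $S_n$ is independent of $w_1,\dots,w_n$,
\[
\E D(z)\le1+\sum_{i=0}^{\lfloor t\rfloor}K(1+i)\,\P(S_1>t-i-1)\le1+K(1+t)(2+\E S_1).
\]
Now $\E S_1\le\mu_p+1$, which proves the first claim. The second follows by conditioning in \eqref{e.theta} on the input, on $W$ and on the excess variable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.map}]
Replace each jump of $Y$ by an ascent at unit speed, during which the service phase evolves and the phase of the MAP is frozen. This gives a fluid process with generator blocks $\mathbf A_{\pm\pm}$. We use the standard interpretation of its Riccati equations \cite{Rog,Asm}. The matrices $\boldsymbol\Psi$ and $\widehat{\boldsymbol\Psi}$ give the phase at the first return to the initial level, starting upwards and downwards respectively. The matrices $e^{\mathbf Uy}$ and $e^{\widehat{\mathbf U}y}$ give the phase at first passage over a distance $y$, downwards from a descending phase and upwards from an ascending phase respectively.

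The phases at successive downcrossings of a fixed level thus have transition matrix $\widehat{\boldsymbol\Psi}\boldsymbol\Psi$. This matrix is transient because $Y(s)\to-\infty$. Decomposing at the first downcrossing of $y$ shows that $\boldsymbol\Gamma(y)_{ij}$ is the expected number of times $s>0$ with $Y(s)=y$ and $J_s=j$, given $J_0=i$.

The visits of $z+Y$ to $t$ that $D(z)$ omits are those after the first passage to zero. By the strong Markov property, their expected numbers form the matrix $e^{\mathbf Uz}\boldsymbol\Gamma(t)$. Hence $\E[D(z)\mid J_0=i]=\mathbf H(z)_{ij}$ for $z\ne t$. The value $z=t$ plays no role, because $B^e$ and $C^e$ have densities. Finally, conditional PASTA gives $\lambda\P^0(W\in dx,J_0=i)=(\mathbf v(dx)\mathbf D^{(2)})_i$, where $J_0$ is the phase just after the arrival. Substitution in \eqref{e.theta} gives the formula.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l.pert}]
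Let $M=K(1+t)$ be the bound of Theorem~\ref{t.cross}, and let $I$ be the absolute value of the integral in the lemma. Clearly, $I\le Mx$. We derive two further estimates. In both, we change the distribution of $S_1,S_2,\dots$ from $G_\epsilon$ to $F_p$ in this order. Only finitely many customers arrive by time $r$, so the telescoping sums are finite. Below, $w_k$ and $N$ refer to the base model.

\emph{First estimate.} Let $e_k(u)$ be the expected number of crossings counted in $[T_k,r]$, when the workload is $u$ just after customer $k$ has joined and later service times have distribution $G_\epsilon$. Put $e_k(u)=0$ for $u<0$. By Theorem~\ref{t.cross}, $0\le e_k\le M$. Write $N=N(z)$ and $f_k(u)=\E e_k(u+C)-\E e_k(u+B)$. Crossings before $T_k$ do not depend on $S_k$, and later ones require $N\ge k$. Thus
\[
d_\epsilon(z)-d_0(z)=\epsilon\sum_{k\ge1}\E\big[\one\{N\ge k\}f_k(w_k)\big].
\]
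With $l=\lceil k/2\rceil$, we use the decomposition
\[
\one\{N\ge k\}=\one\{N\ge l\}-\sum_{i=l}^{k-1}\one\{N=i\}.
\]
The event $\{N\ge l\}$ is determined by $S_1,\dots,S_{l-1}$, and $w_k$ contains $k-l$ further independent service times. The event $\{N=i\}$ is determined by $S_1,\dots,S_i$, and $w_k$ contains $k-1-i$ further ones. Lemma~\ref{l.smooth}, applied conditionally to $e_k$, gives
\[
\big|\E[\one\{N\ge k\}f_k(w_k)]\big|\le KM(1+\mu_h)\Big(\frac{\P(N\ge l)}{\sqrt{k-l+1}}+\sum_{i=l}^{k-1}\frac{\P(N=i)}{\sqrt{k-i}}\Big).
\]
The sum over $k$ of the last factor is at most
\[
\E\Big[\sum_{k\le2N}\sqrt{2/k}+\sum_{N<k\le2N}(k-N)^{-1/2}\Big]\le6\,\E\sqrt N .
\]
Integrating over $z\in[v,v+x]$, we obtain
\begin{equation}\label{e.first}
I\le KM\eta\,x\sqrt{\E N(v+x)} .
\end{equation}

\emph{Second estimate.} Let $\Phi_\epsilon(u)=\E\Leb\{0\le s\le r:J_s\in\A,\ V^u(s)>t\}$, for service times with distribution $G_\epsilon$. Let $\Phi_{\epsilon,k}(u)$ be the corresponding expected time in $[T_k,r]$, starting from workload $u$ just after customer $k$ has joined. By Lemma~\ref{l.cross} and Theorem~\ref{t.cross}, $\Phi_{\epsilon,k}$ is $M$-Lipschitz, and
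\[
I=\big|(\Phi_\epsilon-\Phi_0)(v+x)-(\Phi_\epsilon-\Phi_0)(v)\big| .
\]
Let $W_k^u$ be the waiting time of customer $k$ in the base model with initial workload $u$. Telescoping gives
\[
(\Phi_\epsilon-\Phi_0)(u)=\epsilon\sum_{k\ge1}\E\big[\Phi_{\epsilon,k}(W_k^u+C)-\Phi_{\epsilon,k}(W_k^u+B)\big].
\]
Each bracket is at most $M(B+C)$ in absolute value. For $k>N(v+x)$, we have $W_k^{v}=W_k^{v+x}$, so the brackets for $u=v$ and $u=v+x$ cancel. Therefore
\begin{equation}\label{e.second}
I\le KM\eta\,\E N(v+x).
\end{equation}

\emph{Combining the estimates.} Take $b=\mu_p+\Delta/2$, and form $Z_b$ from $S_1,S_2,\dots$. Since $T_n\ge an-Q_+$, we have $w_n\le z+Q_++Z_b-n\Delta/2$. Hence $N(z)\le2(z+Q_++Z_b)/\Delta$. Write $\Lambda=\Lambda(v)$ and note that $\Lambda\ge1/\Delta$. By \eqref{e.kingman},
\[
\E N(v+x)\le K(\Lambda^2+x/\Delta)\le K\Lambda(\Lambda+x).
\]
Use \eqref{e.first} if $x\le\Lambda$, and \eqref{e.second} if $x>\Lambda$. In both cases $I\le KM\eta x\Lambda$. Together with $I\le Mx$, this proves the lemma.
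\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
Start the queue empty at time $0$. Let $\psi_{\epsilon,s}$ be the probability that at time $s$ its workload exceeds $t$ and $J_s\in\A$. By stationarity and Loynes' construction, $\psi_{\epsilon,s}\uparrow\psi_\epsilon(t)$ as $s\to\infty$.

Condition on the input. For the customers arriving in $(0,r]$, change the service time distribution from $G_\epsilon$ to $F_p$ in order of arrival. When customer $k$ is changed, all earlier customers are of phase type and all later ones have distribution $G_\epsilon$. Lemma~\ref{l.cross} therefore gives
\begin{equation}\label{e.tele}
\int_0^r(\psi_{\epsilon,s}-\psi_{0,s})\,ds=\epsilon\,\E\sum_{k:\,0<T_k\le r}\Big(\int_{W_k}^{W_k+C}d_{\epsilon,k}(z)\,dz-\int_{W_k}^{W_k+B}d_{\epsilon,k}(z)\,dz\Big).
\end{equation}
Here $W_k$ is the waiting time of customer $k$ in the base model started empty. The function $d_{\epsilon,k}$ is that of Lemma~\ref{l.pert} for the input $\mathcal I_k$ and the horizon $r-T_k$.

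We replace $d_{\epsilon,k}$ by $d_{0,k}$ in \eqref{e.tele}. Let $Q^{(k)}$ and $Q^{(k)}_\pm$ be the burstiness variables of $\mathcal I_k$. By Lindley's recursion,
\[
W_k\le Q_-^{(k)}+\sup_{n\ge0}\sum_{i=1}^n(S_{k-i}-a),
\]
so \eqref{e.kingman} bounds the mean of $W_k$, given the input, by $Q^{(k)}_-+K/\Delta$. The function $v\mapsto\min\{1,\eta\Lambda(v)\}$ is increasing and concave. By Lemma~\ref{l.pert} and Jensen's inequality, the replacement changes \eqref{e.tele} by at most
\[
K(1+t)\,\epsilon(\mu_h+\mu_p)\,\E\sum_{k:\,0<T_k\le r}\min\Big\{1,\frac\eta\Delta\sqrt{1+\Delta Q^{(k)}}\Big\}.
\]
By \eqref{e.campbell}, this is at most $r$ times the right-hand side of \eqref{e.main}.

After the replacement and division by $r$, \eqref{e.campbell} turns the right-hand side of \eqref{e.tele} into
\[
\epsilon\lambda\int_0^1\Big(\mu_h\E^0D^{(1-u)r}(W^{[ur]}+C^e)-\mu_p\E^0D^{(1-u)r}(W^{[ur]}+B^e)\Big)\,du .
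\]
Here $W^{[s]}$ is the waiting time of customer $0$ in the base model started empty at time $-s$. Since $\rho<1$, almost surely $W^{[s]}=W$ for all large $s$. Also, $D^s(z)\uparrow D(z)$ for every $z$. Thus the conditional expectations of the counts, given the input, the past service times and the excess variables, converge a.s.\ as $r\to\infty$. By Theorem~\ref{t.cross}, they are bounded by $K(1+t)$. The last display therefore tends to $\epsilon\Theta(t)$. The left-hand side of \eqref{e.tele}, divided by $r$, tends to $\psi_\epsilon(t)-\psi_0(t)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.rates}]
The expectation in \eqref{e.main} equals $\int_0^1\P^0(\sqrt{1+\Delta Q}>u\Delta/\eta)\,du$. It tends to zero because $Q$ is finite. In the second case, the integrand is $O((\eta/u)^{2\beta})$, which is integrable because $2\beta<1$. In the third case, the expectation is at most $(\eta/\Delta)\E^0\sqrt{1+\Delta Q}$.
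\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.rel}]
Put $\chi(t)=\lambda\mu_h\Fe(t)/(1-\rho)$. We use three standard properties of subexponential distributions \cite{FKZ}.
\begin{itemize}
\item $\Fe$ is long-tailed: $\Fe(t+x)\sim\Fe(t)$ for fixed $x$. In particular, $\Fe(t)=e^{-o(t)}$.
\item If $X\ge0$ is independent of $C$ and $C^e$ and has an exponential moment, then $\P(X+C^e>t)\sim\Fe(t)$ and $\E(C+X-t)^+\sim\mu_h\Fe(t)$.
\item Kesten's bound: the tail of a sum of $k$ independent copies of $C^e$ is at most a constant times $2^k\Fe$.
\end{itemize}
In Steps 1 and 2, we prove a lower bound for every $\A$ and an upper bound for the full state space. The upper bound for $\A$ then follows by subtracting the lower bound for its complement. We let $\mu_p<b<a<1/\lambda$ be arbitrary.

\emph{Step 1: the correction term.} Write $\Theta(t)=\lambda(\E h(C)-\E h(B))$, where $h(x)=\E^0\int_W^{W+x}D(z)\,dz$. At most $(s+Q_+)/a$ of the customers $1,2,\dots$ arrive by time $s$, so $Y(s)\le Z_b+Q_+-(1-b/a)s$. By Lemma~\ref{l.cross},
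\[
h(x)\le\E^0\Leb\{s\ge0:W+x+Y(s)>t\}\le\frac{\E^0(x+X-t)^+}{1-b/a},\qquad X=W+Z_b+Q_+ .
\]
The variable $W$ is at most $Q_-$ plus a copy of $Z_a$. Hence $X$ has an exponential moment, by (E) and \eqref{e.Qtail}. So $\E h(B)$ decays exponentially in $t$. Letting $b/a\downarrow\rho$, we also get $\limsup_{t\to\infty}\lambda\E h(C)/\chi(t)\le1$.

For the lower bound, fix $t_0$. Since $V^W(s)\le V_0(s)$, for $t\ge t_0$ and $y>0$ we have
\[
h(t+y)\ge\E^0\Leb\{s\ge0:\ J_s\in\A,\ V_0(s)\le t_0,\ Y(s)>-y\}.
\]
By the ergodic theorem, the Lebesgue measure here, divided by $y$, tends a.s.\ to $\P(J_0\in\A,V_0(0)\le t_0)/(1-\rho)$ as $y\to\infty$. Let $c\ge0$ be smaller than this limit. By Fatou's lemma, there is $y_0$ such that $h(x)\ge c(x-t-y_0)^+$ for all $x\ge0$ and $t\ge t_0$. Taking $x=C$ and then letting $t_0\to\infty$ gives $\liminf\lambda\E h(C)/\chi(t)\ge\pi$. Thus $\Theta(t)\sim\pi\chi(t)$.

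\emph{Step 2: the far tail.} Since $\Fe(t)=e^{-o(t)}$, we can choose $t_\epsilon$ such that
\[
t_\epsilon/\log(1/\epsilon)\to\infty\qquad\text{and}\qquad \epsilon t_\epsilon/\Fe(t_\epsilon)\to0 .
\]
Every exponentially decaying function is then $o(\epsilon\chi(t))$, uniformly in $t\ge t_\epsilon$. We show that $\psi_\epsilon(t)\sim\epsilon\pi\chi(t)$ uniformly in this range.

Number the customers backwards from time $0$, with ages $\tau_1\le\tau_2\le\cdots$. Write $S_i=(1-\xi_i)B_i+\xi_iC_i$, with independent Bernoulli$(\epsilon)$ variables $\xi_i$. Then
\[
V_\epsilon(0)\le X'+\sup_{n\ge0}\sum_{i=1}^n\big(\xi_iC_i-(a-b)\big),\qquad X'=\sup_{n\ge1}(an-\tau_n)^++Z_b ,
\]
and the two summands on the right are independent. The supremum in $X'$ is the workload for constant service times $a$. By Tak\'acs' relation between workload and waiting time \cite{BFL}, it exceeds $x$ with probability at most $\P^0(Q_-+a>x)$. So $X'$ has an exponential moment, and $\psi_0(t)\le\P(X'>t)$ decays exponentially.

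The second summand is stochastically smaller than the supremum of a compound Poisson process with rate $-\log(1-\epsilon)$, jumps $C$ and drift $-(a-b)$. Put $\theta=-\mu_h\log(1-\epsilon)/(a-b)$. The Pollaczek--Khinchine formula and the three properties above give
\[
\P(V_\epsilon(0)>t)\le\sum_{k\ge0}\theta^k\,\P(X'+C^e_1+\dots+C^e_k>t)=(1+o(1))\,\theta\Fe(t),
\]
uniformly in $t\ge t_\epsilon$. Letting $a-b\uparrow(1-\rho)/\lambda$ proves the upper bound.

For the lower bound, fix $c>(1-\rho)/\lambda$ and $\delta>0$. For $\epsilon\le\epsilon_0$, the $S_i$ stochastically dominate i.i.d.\ variables with mean $(1-\epsilon_0)\mu_p$. By the law of large numbers, we can therefore choose $\epsilon_0$ small and $x_0$ large so that the events
\[
\Omega_n=\{J_0\in\A,\ S_1+\dots+S_{n-1}-\tau_n\ge-cn-x_0\}
\]
have probability at least $\pi-\delta$ for all $n$ and $\epsilon\le\epsilon_0$. The events $E_n=\{\xi_n=1,\ C_n>t+x_0+cn\}$ are mutually independent, and $E_n$ is independent of $\Omega_n$. On $\Omega_n\cap E_n$, the workload exceeds $t$. Bonferroni's inequality gives $\psi_\epsilon(t)\ge(\pi-\delta)u-u^2$, where $u=\sum_n\P(E_n)\sim\epsilon\mu_h\Fe(t)/c$. Let $\delta\downarrow0$ and $c\downarrow(1-\rho)/\lambda$.

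\emph{Step 3: all levels.} By Steps 1 and 2, $\widehat\psi_\epsilon(t)/\psi_\epsilon(t)\to1$ uniformly in $t\ge t_\epsilon$. For $t\le t_\epsilon$, Corollary~\ref{c.rates} gives
\[
\frac{|R_\epsilon(t)|}{\psi_\epsilon(t)}\le\frac{O(\epsilon^2t_\epsilon)}{\psi_\epsilon(t_\epsilon)}=O\Big(\frac{\epsilon t_\epsilon}{\Fe(t_\epsilon)}\Big)\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.sharp}]
Let $L^*$ have the size-biased law $\P(L^*=l)=l\,\P(L=l)/\E L$. Every law on $\{1,2,\dots\}$ arises in this way. Both the cycle covering time $0$ and the cycle of a typical customer have size distributed as $L^*$. If $L_1,L_2,\dots$ are the sizes of the cycles after that of the typical customer, then
\[
a(L^*-1)\le Q\le aL^*+\sup_{k\ge1}\big(aL_k-(b-a)k\big)^+ .
\]
The supremum exceeds $x$ with probability at most $\E(aL-x)^+/(b-a)$, which is $O(\P(L^*>x/a))$. Hence $\P(L^*>x)\asymp x^{-\beta}$ implies $\P^0(Q>x)\asymp x^{-\beta}$.

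Given $J_0=(l,s)$, we have $V_\epsilon(0)=(O_\epsilon+\Sigma_\epsilon-s)^+$. Here $\Sigma_\epsilon$ is the sum of the $l$ service times of the current batch, and $O_\epsilon$ is the work left over from earlier cycles. The variable $O_\epsilon$ is at most the maximum of a random walk with steps $S_i-b$. For small $\epsilon$, these steps are stochastically bounded by one distribution with negative mean. So $O_\epsilon$ is tight, uniformly in $\epsilon$, $l$ and $s$. Truncating the heavy-tailed service times at $u$ gives
\[
\E|\Sigma_\epsilon-(\mu_p+\epsilon m)l|\le\sqrt{(\E B^2+u^2)\,l}+2\epsilon l\,\E(C-u)^+ ,
\]
which also covers $\epsilon=0$. Choose first $u$ and then $c_0$ large, depending only on $F_p$ and $F_h$. For all small $\epsilon$, all $l\ge c_0\epsilon^{-2}$ and $\epsilon'\in\{0,\epsilon\}$, Markov's inequality and tightness give
\begin{equation}\label{e.conc}
\P\Big(\big|O_{\epsilon'}+\Sigma_{\epsilon'}-(\mu_p+\epsilon'm)l\big|\le\tfrac14|m|\epsilon l\ \Big|\ J_0=(l,s)\Big)\ge0.9 .
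\end{equation}

Consider the set
\[
\A_\epsilon=\Big\{(l,s):\ l\ge c_0\epsilon^{-2},\ \big|s+t-(\mu_p+\epsilon m/2)l\big|<\tfrac14|m|\epsilon l\Big\}.
\]
Given $l$, the age is uniform on $[0,bl)$. For small $\epsilon$, it follows that $\P(J_0\in\A_\epsilon)=|m|\epsilon\,\P(L^*\ge c_0\epsilon^{-2})/(2b)$.

For $(l,s)\in\A_\epsilon$, write $f_{\epsilon'}=\P(V_{\epsilon'}(0)>t\mid J_0=(l,s))$. If $m>0$, then \eqref{e.conc} gives $f_0\le0.1$ and $f_\epsilon\ge0.9$, so $f_{2\epsilon}-2f_\epsilon+f_0\le-0.7$. If $m<0$, then $f_0\ge0.9$ and $f_\epsilon\le0.1$, so this second difference is at least $0.7$. Therefore, for all small $\epsilon$,
\begin{equation}\label{e.lower}
\sup_\A|R_{2\epsilon}(t)-2R_\epsilon(t)|\ge\frac{|m|}{3b}\,\epsilon\,\P(L^*\ge c_0\epsilon^{-2}).
\end{equation}
With $\P(L^*>x)\asymp x^{-\beta}$, this proves the first assertion of part 1.

For part 2, choose $\epsilon_k\downarrow0$ such that $\delta_k=\max\{\omega(\epsilon_k),\omega(2\epsilon_k)\}/\epsilon_k$ satisfies $\sum_k\sqrt{\delta_k}\le1$. Choose $L^*$ with $\P(L^*\ge c_0\epsilon_k^{-2})\ge\sqrt{\delta_k}$ for all $k$. By Theorem~\ref{t.cross}, each map $\A\mapsto R_\epsilon(t)/\omega(\epsilon)$ is a finite signed measure. By \eqref{e.lower}, these measures are not uniformly bounded over $\epsilon\in\{\epsilon_k,2\epsilon_k:k\ge1\}$. Nikodym's theorem \cite[Theorem~IV.9.8]{DS} states that a family of finite signed measures that is bounded on each measurable set is uniformly bounded. Hence the family is unbounded on some fixed set $\A$, which proves part 2. The same argument, with $\omega(\epsilon)=\epsilon^2$ and the input of part 1, proves the remaining assertion of part 1.
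\end{proof}

\end{document}
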